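# Limit laws and sharp error bounds for the distance-based classifier under arbitrary eigenvalue structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ishii (2017) found a product-normal limit for the distance-based classifier when two classes share one dominant Gaussian principal component. We assume only that every one-dimensional projection of each class has kurtosis at most $K$. We approximate the distribution of the classifier by an explicit mixture of Gaussian quadratic forms, with Kolmogorov error at most $C(K)n_{\min}^{-1/4}$ for all dimensions, means, covariance matrices and sample sizes. The exponent is optimal. It improves to $1/2$ under a small-ball condition when the covariance matrices are comparable. Under the kurtosis bound, we determine all limit laws as $n_{\min}\to\infty$. When the class of the new observation is Gaussian, the product-normal limit holds if and only if one spectral ratio tends to one. In that case we give a rate whose logarithmic factor cannot be removed.

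**Key words and phrases:** Berry–Esseen bound, Distance-based classifier, HDLSS, Misclassification rate, Strongly spiked eigenvalue model.

## 1. Introduction

In gene expression studies and similar applications, thousands of variables are recorded on few subjects. Such high-dimension, low-sample-size (HDLSS) data often have several very large covariance eigenvalues, which can invalidate normal approximations to error rates. This paper gives an approximation for the distance-based classifier that needs no model for the eigenvalues.

Let $\pi_1$ and $\pi_2$ be distributions on $\mathbb R^p$ with means $\mu_l$ and covariance matrices
$$\Sigma_l=\sum_{s=1}^p\lambda_{s(l)}h_{s(l)}h_{s(l)}^T,\qquad \lambda_{1(l)}\ge\dots\ge\lambda_{p(l)}\ge0,$$
where $h_{1(l)},\dots,h_{p(l)}$ are orthonormal. We observe independent random samples $x_{l1},\dots,x_{ln_l}$ from $\pi_l$, with $n_l\ge2$, sample means $\bar x_l$ and unbiased sample covariance matrices $S_l$. An independent observation $x_0\in\pi_i$ is to be classified, and $j=3-i$ denotes the other class. Put $\delta=\mu_2-\mu_1$, $\Delta=\|\delta\|^2$ and $n_{\min}=\min\{n_1,n_2\}$.

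Chan and Hall (2009) and Aoshima and Yata (2014) studied a bias-corrected Euclidean distance rule. Aoshima and Yata proved its asymptotic normality under conditions that include
$$\lambda_{1(l)}^2/\operatorname{tr}(\Sigma_l^2)\to0,\qquad l=1,2.\tag{1.1}$$
See also Watanabe et al. (2015). In the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), one of these ratios stays away from zero. Ishii (2017) treated an SSE model with one common spike and obtained a product of two independent normal variables as the limit. Aoshima and Yata (2019) and Ishii (2020) dealt with SSE models by transforming the data, which changes the classifier.

There are also general results on quadratic statistics. Wang and Xu (2022) described the null limits of a two-sample statistic under arbitrary covariances. The invariance principles of Huang et al. (2023, 2024) need no eigenvalue condition and give the rate $n^{-1/14}$ in degree two under third-moment conditions. Huang and Orbanz (2024) gave a lower bound of order $n^{-1/12}$ under such conditions. Naumov et al. (2026) obtained faster rates for Euclidean balls, with bounds that depend on the spectrum and require rank at least five. Choudhary and Kuchibhotla (2026) discuss the problem of bounds that are uniform between the degenerate and non-degenerate cases.

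Under a kurtosis bound, we obtain the optimal uniform rate $n_{\min}^{-1/4}$ for the classifier (Theorem 3.1) and identify all its limit laws (Theorem 3.2). Theorem 3.3 replaces Ishii's sufficient conditions by a necessary and sufficient one, provided that $\pi_i$ is Gaussian or a condition on the means holds. As in Ishii's theorem, our limit statements require $n_{\min}\to\infty$.

## 2. Distance-based classifier

The rule assigns $x_0$ to $\pi_1$ when $W(x_0)<0$ and to $\pi_2$ otherwise, where
$$W(x)=\Big(x-\frac{\bar x_1+\bar x_2}2\Big)^T(\bar x_2-\bar x_1)-\frac{\operatorname{tr}(S_1)}{2n_1}+\frac{\operatorname{tr}(S_2)}{2n_2}.$$
Let $e(i)$ be its misclassification probability for $x_0\in\pi_i$. The symbol $\Rightarrow$ denotes convergence in distribution. The letter $U$, with or without subscripts, denotes standard normal variables independent of each other and of everything else.

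The normal limit uses the following conditions.

**(A-i)** $x_{lk}=\Gamma_lw_{lk}+\mu_l$, where $w_{lk}$ has mean zero and identity covariance matrix. Its coordinates have uniformly bounded fourth moments, and $E(w_q^2w_s^2)=1$ and $E(w_qw_sw_tw_u)=0$ for $q\ne s,t,u$.

**(A-ii)** $\operatorname{tr}(\Sigma_1^2)$, $\operatorname{tr}(\Sigma_2^2)$ and $\operatorname{tr}(\Sigma_1\Sigma_2)$ are of the same order.

**Theorem 2.1 (Aoshima and Yata, 2014).** *Put*
$$\kappa_i=\frac{\operatorname{tr}(\Sigma_i^2)}{n_i}+\frac{\operatorname{tr}(\Sigma_1\Sigma_2)}{n_j}+\sum_{l=1}^2\frac{\operatorname{tr}(\Sigma_l^2)}{2n_l(n_l-1)}.$$
*If (1.1), (A-i) and (A-ii) hold and $\delta^T\Sigma_l\delta=o(\kappa_l)$ for $l=1,2$, then $\{W(x_0)-(-1)^i\Delta/2\}/\kappa_i^{1/2}\Rightarrow U$ as $p,n_{\min}\to\infty$.*

The product-normal limit uses the following conditions for $l=1,2$. The last is written in the form used in Ishii's proof.

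**(B-i)** $\operatorname{tr}(\Sigma_l^2)/\lambda_{1(l)}^2\to1$.

**(B-ii)** The first principal component score of $\pi_l$ is Gaussian.

**(B-iii)** $\lambda_{1(1)}/\lambda_{1(2)}\to1$ and $h_{1(1)}^Th_{1(2)}\to1$.

**(B-iv)** $\delta^T\Sigma_l\delta=o(\lambda_{1(1)}^2/n_{\min})$.

**Theorem 2.2 (Ishii, 2017, Theorem 3.2).** *Under (B-i) to (B-iv), as $p,n_{\min}\to\infty$,*
$$\frac{W(x_0)-(-1)^i\Delta/2}{\lambda_{1(1)}(n_1^{-1}+n_2^{-1})^{1/2}}\Rightarrow U_1U_2 .$$

## 3. Asymptotic distribution under arbitrary eigenvalue structures

Our basic assumption, with a fixed $K\ge3$, is the following.

**(C-i)** $E\{a^T(x_{l1}-\mu_l)\}^4\le K(a^T\Sigma_la)^2$ for all $a\in\mathbb R^p$ and $l=1,2$.

Expanding the fourth power shows that (A-i) implies (C-i). Elliptical distributions with bounded kurtosis also satisfy (C-i). Throughout, $C$ denotes constants that depend only on $K$, and
$$d(X,Y)=\sup_z|P(X\le z)-P(Y\le z)|.$$

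For $x\in\mathbb R^p$, let $\bar W(x)=\{x-(\mu_1+\mu_2)/2\}^T\delta$ and
$$W_*(x)=\bar W(x)+\sum_{l=1}^2(-1)^{l+1}\sum_{s=1}^p\left\{\sqrt{\frac{\lambda_{s(l)}}{n_l}}\,h_{s(l)}^T(\mu_l-x)\,U_{s(l)}+\frac{\lambda_{s(l)}(U_{s(l)}^2-1)}{2(n_l-1)}\right\}.\tag{3.1}$$
The linear and quadratic parts of (3.1) have variances
$$v(x)^2=\sum_{l=1}^2\frac{(x-\mu_l)^T\Sigma_l(x-\mu_l)}{n_l},\qquad \rho^2=\sum_{l=1}^2\frac{\operatorname{tr}(\Sigma_l^2)}{2(n_l-1)^2}.$$
We read $\rho/v(x)$ as $\infty$ when $v(x)=0$.

**Theorem 3.1.** *Assume (C-i). For all $p$, $n_l$, $\mu_l$, $\Sigma_l$ and every $x\in\mathbb R^p$,*
$$d\{W(x),W_*(x)\}\le C\min\big[n_{\min}^{-1/4},\ n_{\min}^{-1/2}+\{\rho/v(x)\}^{3/2}\big],\tag{3.2}$$
$$d\{W(x),\bar W(x)+v(x)U\}\le C\big[n_{\min}^{-1/2}+\min\{1,\rho/v(x)\}\big].\tag{3.3}$$
*In particular, $d\{W(x_0),W_*(x_0)\}\le Cn_{\min}^{-1/4}$. Thus replacing $W$ by $W_*$ changes $e(i)$ by at most $Cn_{\min}^{-1/4}$.*

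The observation $x_0$ keeps its own distribution in $W_*(x_0)$. It is not averaged, so it cannot in general be replaced by a Gaussian vector.

Put
$$\nu_i^2=E\{v(x_0)^2\}=\frac{\operatorname{tr}(\Sigma_i^2)}{n_i}+\frac{\operatorname{tr}(\Sigma_1\Sigma_2)+\delta^T\Sigma_j\delta}{n_j}.$$
The rate improves if $v(x_0)$ is rarely small, in the following sense.

**(C-ii)** $\nu_i>0$, and $P\{v(x_0)\le u\nu_i\}\le Lu$ for all $u>0$.

This holds with an absolute $L$ when $\pi_i$ is Gaussian or, more generally, log-concave. Indeed, Carbery and Wright (2001) proved that $P\{|f(x_0)|\le u^2E|f(x_0)|\}$ is then at most an absolute constant times $u$, for every polynomial $f$ of degree at most two with $E|f(x_0)|>0$.

**Corollary 3.1.** *Assume (C-i) and (C-ii), and put $\varepsilon=L\rho/\nu_i$. Then*
$$d\{W(x_0),W_*(x_0)\}\le C\big(n_{\min}^{-1/2}+\varepsilon n_{\min}^{-1/12}\big),$$
$$d\{W(x_0),\bar W(x_0)+v(x_0)U\}\le C\big\{n_{\min}^{-1/2}+\varepsilon\log(e+1/\varepsilon)\big\}.$$
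*If $L$ is bounded and (A-ii) holds, these bounds are $O(n_{\min}^{-1/2})$ and $O(n_{\min}^{-1/2}\log n_{\min})$, respectively.*

We turn to limit laws. Let
$$\sigma_i^2=\operatorname{Var}\{W_*(x_0)\}=\delta^T\Sigma_i\delta+\nu_i^2+\rho^2,\qquad Z_i=(-1)^{i+1}\frac{W(x_0)-(-1)^i\Delta/2}{\sigma_i}.$$
Call a sequence of models *admissible* if (C-i) holds with a fixed $K$, $\sigma_i>0$ and $n_{\min}\to\infty$. There is no restriction on $p$ or $n_1/n_2$.

Let $\mathcal L$ be the set of laws of
$$A+B_0U_0+\sum_{s\ge1}\Big\{B_sU_s-\frac{\omega_s}2(U_s^2-1)\Big\},\tag{3.4}$$
where $\omega_1\ge\omega_2\ge\dots\ge0$ are constants and $A,B_0,B_1,\dots$ are possibly dependent random variables such that:

- $EA=0$ and $EA^2+\sum_{s\ge0}EB_s^2+\sum_{s\ge1}\omega_s^2/2=1$;
- $EB_0^4<\infty$, and the $L^4$ and $L^2$ norms are equivalent on the linear span of $A$ and $B_s-EB_s$, $s\ge1$.

**Theorem 3.2.** *Every admissible sequence has a subsequence along which $Z_i$ converges in distribution to a member of $\mathcal L$. Conversely, every member of $\mathcal L$ is the limit of $Z_i$ along an admissible sequence with $p\to\infty$.*

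Let $\theta_i$ be the largest eigenvalue of $\Sigma_i^{1/2}(\Sigma_1/n_1+\Sigma_2/n_2)\Sigma_i^{1/2}$, and put
$$\eta_i=(1-\theta_i/\sigma_i^2)^{1/2}\in[0,1].$$

**Theorem 3.3.** *Consider an admissible sequence.*

*(a) If $v(x_0)^2/\sigma_i^2\Rightarrow\chi_1^2$, then $Z_i\Rightarrow U_1U_2$. The converse holds if $\delta^T\Sigma_i\delta=o(\sigma_i^2)$.*

*(b) Suppose that $\pi_i$ is Gaussian; $\pi_j$ need not be. Then $Z_i\Rightarrow U_1U_2$ if and only if $\eta_i\to0$. Moreover,*
$$d(Z_i,U_1U_2)\le C\big\{n_{\min}^{-1/2}+\eta_i\log(e/\eta_i)\big\}.\tag{3.5}$$

**Remark 3.1.** Theorem 2.2 follows from Theorem 3.3(b), although it does not assume (C-i). Project every centered observation from $\pi_l$, including $x_0$, onto $h_{1(l)}$, and call the resulting statistic $W'$. The projected classes are Gaussian, and both $\theta_i$ and $\sigma_i^2$ for them are asymptotic to $\lambda_{1(1)}^2(n_1^{-1}+n_2^{-1})$. So are the variances of $W(x_0)$ and $W'$. The centered statistic is a sum of uncorrelated monomials in the principal component scores, and projection deletes some of them. Hence $E\{W(x_0)-W'\}^2$ is the difference of these two variances, which is negligible.

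**Remark 3.2.** A common first eigenvector is unnecessary. Suppose that the classes are Gaussian, that (B-i) and (B-iv) hold, and that $n_1\asymp n_2$ and $\lambda_{1(1)}\asymp\lambda_{1(2)}$. Since $\theta_i\ge\lambda_{1(i)}h_{1(i)}^T(\Sigma_1/n_1+\Sigma_2/n_2)h_{1(i)}$, the Cauchy–Schwarz inequality for traces gives $\eta_i\to0$, whatever the angle between $h_{1(1)}$ and $h_{1(2)}$.

The three orders $n^{-1/4}$, $n^{-1/2}$ and $n^{-1/2}\log n$ are all attained.

**Proposition 3.1.** *There is $c>0$ such that the following hold for all large $n=n_{\min}$, in models satisfying (C-i) with $K=3$.*

*(a) There are two models with the same $\pi_1,\mu_2,\Sigma_2,n_1,n_2$ whose values of $e(1)$ differ by at least $cn^{-1/4}$. Thus no approximation based on these quantities has a better uniform rate than $W_*$.*

*(b) There is a model satisfying (A-ii), and (C-ii) with $L=1$, in which $W(x_0)$ is at distance at least $cn^{-1/2}$ from every continuous law.*

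*(c) There is a Gaussian model satisfying (B-i) to (B-iv), with $\eta_1\asymp\rho/\nu_1\asymp n^{-1/2}$, in which the approximations to $e(1)$ given by $U_1U_2$ and by $\bar W(x_0)+v(x_0)U$ both have error at least $cn^{-1/2}\log n$.*

## Appendix

We write $\mathrm i=\sqrt{-1}$ and $\|\cdot\|_r$ for the $L^r$ norm. We use Esseen's smoothing and concentration inequalities (Petrov, 1975, Chapters III and V) in the following form. If $F,G$ are distribution functions with characteristic functions $f,g$, then for $T>0$,
$$\sup|F-G|\le C\int_{-T}^T\frac{|f(t)-g(t)|}{|t|}\,dt+\frac CT\int_{-T}^T|g(t)|\,dt.\tag{A.1}$$
If instead $G$ is differentiable and of bounded variation, with limits $0$ and $1$ and Fourier–Stieltjes transform $g$, the inequality holds with last term $C\sup|G'|/T$.

Let $y_1,y_2,\dots$ be i.i.d. centered vectors with covariance matrix $\Sigma$ that satisfy the bound in (C-i). With $c_0=K^{-3/4}$, Taylor's formula gives
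$$|Ee^{\mathrm ia^Ty_1}|\le e^{-a^T\Sigma a/4}\qquad\text{if }a^T\Sigma a\le c_0^2.\tag{A.2}$$
For $b\in\mathbb R^p$ and an independent $G_n\sim N(0,n\Sigma)$, define
$$T_n(b)=\sum_{k\le n}b^Ty_k+\sum_{k<k'\le n}y_k^Ty_{k'},\qquad T_n^*(b)=b^TG_n+\frac{\|G_n\|^2-n\operatorname{tr}\Sigma}2 .$$
We repeatedly use the identity
$$E\exp\big[\mathrm it\{\beta U+\omega(U^2-1)/2\}\big]=\frac{e^{-\mathrm it\omega/2}}{(1-\mathrm it\omega)^{1/2}}\exp\Big\{-\frac{t^2\beta^2}{2(1-\mathrm it\omega)}\Big\}.\tag{A.3}$$

The first lemma is a two-sample version of the adjusted normal approximation of Alberink and Bentkus. Its proof follows the method of Bentkus et al. (2009), where that approximation is discussed.

**Lemma A.1.** *Take one or two independent samples as above, with sizes $n_l\ge n\ge2$ and covariance matrices $\Sigma_l$. Let $X=\sum_lc_lT_{n_l}(b_l)$ and $X^*=\sum_lc_lT^*_{n_l}(b_l)$, each with independent summands. Suppose that $\sum_lc_l^2n_lb_l^T\Sigma_lb_l=1$, and put $q^2=\sum_lc_l^2n_l^2\operatorname{tr}(\Sigma_l^2)/2$. Then*
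$$d(X,X^*)\le C(n^{-1/2}+q^{3/2}),\qquad d(X,U)\le C(n^{-1/2}+q).$$

**Proof.** Put $\gamma=\max(q,n^{-1/3})$. We may assume $\gamma\le1/2$. Index the pooled observations by $k$ and write $X=\sum_k\xi_k+\sum_{k<k'}\zeta_{kk'}$, separating the linear and bilinear terms. With $s_k=\|\xi_k\|_2$, we have
$$\sum s_k^2=1,\qquad s_k^2\le1/n,\qquad \sum\|\zeta_{kk'}\|_2^2\le q^2,\qquad \sum s_ks_{k'}\|\zeta_{kk'}\|_2\le q.$$
Let
$$\tau=\sum_{k<k'}E(\xi_k\xi_{k'}\zeta_{kk'})=\sum_lc_l^3\binom{n_l}2b_l^T\Sigma_l^2b_l .$$
The absolute values of the last summands add up to at most $q$. We claim that
$$\sup_z|P(X\le z)-\Phi(z)+\tau\Phi'''(z)|\le C\gamma^{3/2},\tag{A.4}$$
where $\Phi$ is the standard normal distribution function. Take $T=c_0\gamma^{-3/2}\le c_0n^{1/2}$ and $t_0=4\{\log(1/\gamma)\}^{1/2}$, and let $|t|\le T$.

By (A.2), $\varphi_k=Ee^{\mathrm it\xi_k}$ satisfies $|\varphi_k|\le e^{-s_k^2t^2/4}$. Telescoping shows that $\prod\varphi_k$, with at most two factors omitted, is within $Cn^{-1/2}(t^2+|t|^3)e^{-t^2/4}$ of $e^{-t^2/2}$. Such a product also has modulus at most $Ce^{-t^2/4}$. Since $\zeta_{kk'}$ is centered in each argument,
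$$E\{\zeta_{kk'}e^{\mathrm it(\xi_k+\xi_{k'})}\}=E\{\zeta_{kk'}(e^{\mathrm it\xi_k}-1)(e^{\mathrm it\xi_{k'}}-1)\}.$$
By Cauchy–Schwarz and (C-i), this is within $Cn^{-1/2}|t|^3s_ks_{k'}\|\zeta_{kk'}\|_2$ of $-t^2E(\xi_k\xi_{k'}\zeta_{kk'})$. Expanding to first order in $\sum\zeta_{kk'}$ gives
$$\big|Ee^{\mathrm itX}-\{1+\tau(\mathrm it)^3\}e^{-t^2/2}\big|\le Cn^{-1/2}(t^2+t^6)e^{-t^2/4}+t^2q^2 .$$
So the range $|t|\le3t_0$ contributes at most $C(n^{-1/2}+\gamma^2t_0^2)$ to the smoothing integral.

For $3t_0<|t|\le T$, put $\alpha=t_0^2/t^2\in[1/n,1/9]$. Choose three disjoint index sets, each containing $\lceil\alpha n_l\rceil\le2\alpha n_l$ observations from every sample $l$. Let $Q$ be the sum of the $\zeta_{kk'}$ that have an index in their union. Then $EQ^2\le12\alpha q^2$. Each pair of indices misses one of the three sets, so $Q=Q_1+Q_2+Q_3$, where $Q_r$ does not involve the $r$th set and $\|Q_r\|_2\le q$. The chosen observations enter $X-Q$ only linearly. Expanding to first order in $Q$, we obtain
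$$|Ee^{\mathrm itX}|\le(1+3|t|q)e^{-\alpha t^2/4}+6\alpha t^2q^2\le C\gamma^2\log(1/\gamma).$$
The comparison transform obeys the same bound. This range therefore contributes at most $C\gamma^2\log^2(1/\gamma)$, which proves (A.4).

Now replace sample $l$ by $N$ independent $N(0,n_l\Sigma_l/N)$ vectors, and let $N\to\infty$. The resulting statistic converges in law to $X^*$. Its linear part has variance one and its bilinear part has variance at most $q^2$. Hence (A.4) holds for $X^*$ with $\binom{n_l}2$ replaced by $n_l^2/2$ in $\tau$. This changes $\tau$ by at most $q/(n-1)$. Both assertions follow. ∎

**Lemma A.2.** *Let $m_r=b+y_1+\dots+y_r$. If $M$ is positive semidefinite and $\operatorname{tr}(M\Sigma)=1$, then for $r\ge1$ and $s>0$,*
$$E\exp\{-m_r^TMm_r/(2s^2)\}\le C(sr^{-1/2}+s^{-2}).$$

**Proof.** For an independent $g\sim N(0,M)$, the left side equals $Ee^{\mathrm ig^Tm_r/s}$. By (A.2), it is at most
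$$Ee^{-rg^T\Sigma g/(4s^2)}+P(g^T\Sigma g>c_0^2s^2)\le\{1+r/(2s^2)\}^{-1/2}+(c_0s)^{-2}.\qquad∎$$

The next lemma is the main step. We replace about $n^{1/2}$ observations at once by a Gaussian vector. That vector provides enough smoothing to replace the others one at a time by Lindeberg's method.

**Lemma A.3.** *For all $b$, $\Sigma$ and $n\ge2$, $d\{T_n(b),T_n^*(b)\}\le Cn^{-1/4}$.*

**Proof.** We may assume that $n\ge16$ and, after rotation and scaling, that $\Sigma=\operatorname{diag}(\lambda_s)$ with $\lambda_1\ge\lambda_2\ge\cdots$ and $\sum\lambda_s^2=1$. With $m_r$ as in Lemma A.2, put
$$X_k=T_{n-k}(b)+T_k^*(m_{n-k}),\qquad k_0=\lceil n^{1/2}\rceil\le n/2.$$
Then $X_0=T_n(b)$ and $X_n=T_n^*(b)$.

*Step 1: the first block.* We have $X_0=T_{n-k_0}(b)+T'_{k_0}(m)$, where $m=m_{n-k_0}$ and $T'$ uses the last $k_0$ observations. Applying Lemma A.1 conditionally on the other observations gives
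$$d(X_0,X_{k_0})\le Ck_0^{-1/2}+CE\min\{1,(k_0/m^T\Sigma m)^{3/4}\}.$$
Lemma A.2 with $M=\Sigma$ gives $P(m^T\Sigma m\le s^2)\le Csn^{-1/2}$ for $s\ge n^{1/4}$. The expectation is therefore at most
$$\int_0^1P(m^T\Sigma m\le k_0u^{-4/3})\,du\le C(k_0/n)^{1/2}.$$
Thus $d(X_0,X_{k_0})\le Cn^{-1/4}$.

*Step 2: one replacement.* Fix $k\ge k_0$, $t\ne0$ and $m\in\mathbb R^p$. Here and in Step 3, a superscript $(s)$ denotes a coordinate. Let $\psi_k(m)=Ee^{\mathrm itT_k^*(m)}$ and, for a copy $y$ of $y_1$,
$$R_k(t,m)=E\{e^{\mathrm itm^Ty}\psi_k(m+y)\}-\psi_{k+1}(m).$$
Since $T_{r+1}(b)=T_r(b)+m_r^Ty_{r+1}$,
$$|Ee^{\mathrm itX_k}-Ee^{\mathrm itX_{k+1}}|\le E|R_k(t,m_{n-k-1})|.\tag{A.5}$$
Put $u_s=kt\lambda_s$ and
$$D=\prod_s(1+u_s^2)^{-1/4},\qquad N=\sum_s\frac{u_s^2}{1+u_s^2},\qquad H(m)=kt^2\sum_s\frac{\lambda_s(m^{(s)})^2}{1+u_s^2}.$$
Write $H=H(m)$. By (A.3), $|\psi_k(m)|=De^{-H/2}$ and
$$e^{\mathrm itm^Ty}\psi_k(m+y)=\psi_k(m)e^{\ell-a},\qquad \ell=\mathrm it\sum_s\frac{m^{(s)}y^{(s)}}{1-\mathrm iu_s},\quad a=\frac{kt^2}2\sum_s\frac{\lambda_s(y^{(s)})^2}{1-\mathrm iu_s}.$$
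By (C-i) and the Minkowski and Cauchy–Schwarz inequalities,
$$\|\ell\|_4\le C(H/k)^{1/2},\qquad \|a\|_2\le C|t|\sum_s\frac{\lambda_s|u_s|}{(1+u_s^2)^{1/2}}\le C|t|N^{1/2}.$$
We claim that
$$\big|\psi_k(m)(e^{\ell-a}-1-\ell+a-\ell^2/2)\big|\le CD\big\{e^{-H/4}(|\ell|^3+|\ell||a|)+|a|^2\big\}.\tag{A.6}$$
There are three cases.

- If $|a|\le1$ and $|\ell|\le1$, use Taylor's formula.
- If $|a|\le1<|\ell|$, use $H(m+y)\ge H/2-H(y)$ and $H(y)=2\operatorname{Re}a\le2$. These give $|\psi_k(m+y)|\le De^{1-H/4}$. The polynomial terms are at most $C|\ell|^3$.
- If $|a|>1$, use $|\psi_k(m+y)|\le D$. The polynomial terms are at most $C(|a|^2+|\ell|^3)$.

For $g\sim N(0,\Sigma)$, writing $G_{k+1}=g+G_k$ gives
$$\psi_{k+1}(m)=E\big[e^{\mathrm itm^Tg+\mathrm it(\|g\|^2-\operatorname{tr}\Sigma)/2}\psi_k(m+g)\big].$$
The integrand has the same form as before, with $y$ replaced by $g$ and $a$ by $a-\mathrm it(\|g\|^2-\operatorname{tr}\Sigma)/2$. The added term is purely imaginary, has mean zero and has $L^2$ norm $|t|/\sqrt2$. So (A.6) still applies. The mean of $1+\ell-a+\ell^2/2$ is the same in both cases, because $y$ and $g$ have the same first two moments.

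Next, $1+k^2t^2\le(1+N)(1+u_1^2)$ and $\prod_s(1+u_s^2)\ge(1+u_1^2)e^{N-1}$. Hence $(1+N)D\le C(1+k^2t^2)^{-1/4}$. Taking expectations in (A.6) now yields
$$|R_k(t,m)|\le\frac C{(1+k^2t^2)^{1/4}}\big\{k^{-3/2}H^{3/2}e^{-H/4}+k^{-1/2}|t|e^{-H/8}+t^2\big\}.\tag{A.7}$$

*Step 3: integration.* Set $m=m_{n-k-1}$. We integrate the expectations of the three terms of (A.7) against $dt/|t|$ over $|t|\le n^{-1/2}$.

For $|t|\le1/k$, $H$ lies between $kt^2m^T\Sigma m/2$ and $kt^2m^T\Sigma m$. A change of scale shows that the integral of $H^{3/2}e^{-H/4}/|t|$ over this range is bounded uniformly in $m$. For $|t|>1/k$, we use the factor $(k|t|)^{-1/2}$. So the first term contributes at most $Ck^{-3/2}$. The third contributes at most $Ck^{-1/2}n^{-3/4}$.

For the second term, the range $|t|\le1/k$ contributes at most $Ck^{-3/2}$. If $|t|>1/k$, then $N\ge k^2t^2/(1+k^2t^2)\ge1/2$. Also $H=(N/k)m^TMm$ for a positive semidefinite $M$ with $\operatorname{tr}(M\Sigma)=1$. For $k\le n/2$, Lemma A.2 with $s^2=8k$ gives
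$$Ee^{-H/8}\le C\{(k/n)^{1/2}+1/k\}\le C(k/n)^{1/2}.$$
The final bound is trivial for $k>n/2$. So this range contributes at most $Ck^{-1/2}n^{-3/4}$.

Finally, $|Ee^{\mathrm itX_n}|\le(1+n^2t^2)^{-1/4}$. By (A.5) and (A.1) with $T=n^{-1/2}$,
$$d(X_{k_0},X_n)\le C\sum_{k=k_0}^{n-1}(k^{-3/2}+k^{-1/2}n^{-3/4})+Cn^{-1/4}\le Cn^{-1/4}.\qquad∎$$

**Proof of Theorem 3.1.** Put $y_{lk}=x_{lk}-\mu_l$ and $b_l=(n_l-1)(\mu_l-x)$. Since
$$\|\bar x_l-\mu_l\|^2-\frac{\operatorname{tr}(S_l)}{n_l}=\frac{2\sum_{k<k'}y_{lk}^Ty_{lk'}}{n_l(n_l-1)},$$
we have
$$W(x)=\bar W(x)+\sum_{l=1}^2\frac{(-1)^{l+1}T_{n_l}(b_l)}{n_l(n_l-1)},$$
where the $l$th summand uses sample $l$. Replacing $T$ by $T^*$ gives the law of $W_*(x)$. The summands are independent, so two applications of Lemma A.3 give the first bound in (3.2). After division by $v(x)$, Lemma A.1 applies with $q=\rho/v(x)$ and gives the second bound and (3.3). The last assertion follows by conditioning on $x_0$. ∎

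**Proof of Corollary 3.1.** By (C-ii), $P\{\rho/v(x_0)\ge r\}\le\varepsilon/r$. Hence
$$E\min[n_{\min}^{-1/4},\{\rho/v(x_0)\}^{3/2}]\le\int_0^{n_{\min}^{-1/4}}\varepsilon u^{-2/3}du=3\varepsilon n_{\min}^{-1/12}$$
and $E\min\{1,\rho/v(x_0)\}\le\int_0^1\min(1,\varepsilon/r)\,dr$. Now average (3.2) and (3.3) over $x_0$. Under (A-ii), $\rho/\nu_i=O(n_{\min}^{-1/2})$. ∎

In the remaining proofs we take $i=1$ by symmetry, and drop this subscript from $\sigma,\nu,\theta,\eta$ and $Z$. We write $y_0=x_0-\mu_1$, so that $\bar W(x_0)+\Delta/2=\delta^Ty_0$.

**Proof of Theorem 3.2.** Index the sequence by $n$. By Theorem 3.1, we may replace $W$ by $W_*$. The quadratic terms of class 1 have variance at most $2\sigma^2/n_1$ and may be dropped. The standardized remainder has the form (3.4), with
$$A_n=\frac{\delta^Ty_0}\sigma,\quad B_{0n}^2=\frac{y_0^T\Sigma_1y_0}{n_1\sigma^2},\quad B_{sn}=\sqrt{\frac{\lambda_{s(2)}}{n_2}}\frac{h_{s(2)}^T(x_0-\mu_2)}\sigma,\quad\omega_{sn}=\frac{\lambda_{s(2)}}{(n_2-1)\sigma},$$
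and zero entries for $s>p$. Put
$$V_n=\sum_{s\ge0}B_{sn}^2+\sum_{s\ge1}\omega_{sn}^2/2=v(x_0)^2/\sigma^2+\sum_{s\ge1}\omega_{sn}^2/2 .$$
Then $EA_n^2+EV_n\to1$. Since $V_n$ is a sum of squares of affine functions of $x_0$, (C-i) and Minkowski's inequality give $EA_n^4+EV_n^2\le C$.

Pass to a subsequence along which every $\omega_{sn}$ tends to some $\omega_s$ and $(A_n,V_n,B_{1n},\dots)\Rightarrow(A,V,B_1,\dots)$ in $\mathbb R^\infty$. By Skorokhod's representation, we may take the convergence to be almost sure. By Fatou's lemma,
$$B_0^2:=V-\sum_{s\ge1}(B_s^2+\omega_s^2/2)\ge0.$$
By (A.3), the conditional characteristic function given the coefficients is
$$\exp\Big\{\mathrm itA_n-t^2V_n/2+\sum_{s\ge1}r_t(B_{sn},\omega_{sn})\Big\},$$
where $r_t$ is continuous and $|r_t(B,\omega)|\le|t|^3\omega(B^2+\omega^2/2)$. Since $\omega_{sn}\le(2/s)^{1/2}$, the terms with $s>M$ total at most $|t|^3(2/M)^{1/2}V_n$. The displayed expression therefore converges almost surely to the conditional characteristic function of (3.4). Bounded convergence gives convergence in law.

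Uniform integrability gives $EA=0$ and $EA^2+EV=1$, and $EB_0^4\le EV^2<\infty$. Every finite linear combination of $A_n$ and the $B_{sn}-EB_{sn}$, $s\ge1$, is linear in $y_0$. Its second moment converges, so Fatou's lemma carries the bound in (C-i) to the limit. Thus the limit law belongs to $\mathcal L$.

Conversely, take a member of $\mathcal L$. Multiplying $B_0$ by an independent random sign does not change the law (3.4), and we do so. For $M\ge1$, use the $p=M+2$ coordinates $s=-1,0,\dots,M$. Put $w_0=M^{-2}$, $w_s=\omega_s+M^{-2}$ for $s\ge1$, $n_2=M+1$ and
$$\pi_2=N\big(0,\,M\operatorname{diag}(0,w_0,\dots,w_M)\big).$$
Let $\pi_1$ be the law of $(\xi_{-1},\dots,\xi_M)$, where
$$\xi_s=\Big(\frac{M+1}{Mw_s}\Big)^{1/2}B_s\quad(0\le s\le M),\qquad \xi_{-1}=-1+A+\sum_{s=0}^M(E\xi_s)(\xi_s-E\xi_s).$$
Then $\delta^Ty_0=A$. Every linear function of $y_0$ is a multiple of $B_0$ plus an element of the span in the definition of $\mathcal L$. These two parts are uncorrelated, so (C-i) holds with $K$ independent of $M$.

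Choose $n_1\ge n_2$ so large that the class 1 terms of (3.1) at $x_0$ have variance at most $1/M$. Apart from these terms,
$$W_*(x_0)+\Delta/2=A+\sum_{s=0}^M\{B_sU_s-w_s(U_s^2-1)/2\}.$$
This converges in $L^2$ to (3.4), so $\sigma\to1$. Theorem 3.1 completes the proof. ∎

**Proof of Theorem 3.3.** (a) Suppose that $v(x_0)^2/\sigma^2\Rightarrow\chi_1^2$. Fatou's lemma gives $\nu^2/\sigma^2\to1$, so $\delta^T\Sigma_1\delta+\rho^2=o(\sigma^2)$. By Theorem 3.1, $Z$ has the same limit as $v(x_0)U/\sigma$. That limit is $|U_1|U_2$, which has the law of $U_1U_2$.

For the converse, take any subsequence, and then a further one as in the preceding proof. The mean condition gives $A=0$. The limit (3.4) has a finite fourth moment because $EV^2<\infty$. Its third moment is
$$-\sum_{s\ge1}(3\omega_sEB_s^2+\omega_s^3).$$
Since $U_1U_2$ is symmetric, every $\omega_s$ is zero. Hence $Ee^{-t^2V/2}=(1+t^2)^{-1/2}$ for all $t$, so $V\sim\chi_1^2$. This law gives mass to every neighborhood of zero, while $V_n\ge\sum_s\omega_{sn}^2/2$. Therefore $\sum_s\omega_{sn}^2\to0$, and $v(x_0)^2/\sigma^2\Rightarrow\chi_1^2$.

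(b) Scale the data so that $\sigma=1$. Write $y_0=\Sigma_1^{1/2}z$ with $z$ standard normal. Then $v(x_0)=\|Fz+f\|$ for a matrix $F$ and a vector $f$, and $F^TF$ has largest eigenvalue $\theta$. Let $z_1$ be the coordinate of $z$ along a corresponding unit eigenvector, and let $z_\perp$ be the orthogonal part. Put $R=\|Fz_\perp+f\|$ and write $\delta^Ty_0=\alpha z_1+R'$, with $R'$ linear in $z_\perp$. Then $(R,R')$ is independent of $z_1$, and
$$\alpha^2+ER'^2+ER^2+\rho^2=\eta^2,\qquad\big|v(x_0)-|z_1|\big|\le\eta|z_1|+R.$$
For $w>0$ and $v\ge0$, we have the elementary bounds
$$d(a+vU,wU)\le C\frac{|a|+|v-w|}w,\qquad\min(1,\rho/v)\le\frac{2(\rho+|v-w|)}w.$$
Apply them with $w=|z_1|$, together with (3.3) and then Jensen's inequality given $z_1$. This yields
$$d(Z,U_1U_2)\le C\big[n_{\min}^{-1/2}+\eta+E\min\{1,3\eta/|z_1|\}\big].$$
This proves (3.5), and hence sufficiency.

Suppose now that $Z\Rightarrow U_1U_2$. We first verify the mean condition in (a). The variable $W_*(x_0)+\Delta/2$ is a centered quadratic polynomial in Gaussian variables. After a rotation, it has the law of $\sum_r\{\beta_rU_r+\gamma_r(U_r^2-1)/2\}$, where
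$$\sum_r(\beta_r^2+\gamma_r^2/2)=1,\qquad\sum_r\beta_r^2\ge\delta^T\Sigma_1\delta.$$
By (A.3), its characteristic function $\varphi$ satisfies
$$-4t^{-2}\log|\varphi(t)|=\int(1+t^2a)^{-1}\,\Lambda(da).$$
Here $\Lambda$ is the sum over $r$ of Lebesgue measure on $[0,\gamma_r^2]$ and an atom of mass $2\beta_r^2$ at $\gamma_r^2$. It has total mass two and is supported in $[0,2]$.

The left side tends to $2t^{-2}\log(1+t^2)$. Such transforms determine a finite measure on $[0,2]$, so $\Lambda$ converges weakly to twice Lebesgue measure on $[0,1]$. In particular, its largest atom tends to zero. For $0<u<1$, at most $2/u$ atoms lie above $u$, and $\Lambda[0,u]\to2u$. Thus $\sum_r\beta_r^2\to0$.

Part (a) now gives $v(x_0)^2\Rightarrow\chi_1^2$. Since $Ev(x_0)^2\le1$, Fatou's lemma gives $\liminf\operatorname{Var}\{v(x_0)^2\}\ge2$. On the other hand, $\theta\le\operatorname{tr}(F^TF)$ and $\operatorname{tr}(F^TF)+\|f\|^2\le1$, so
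$$\operatorname{Var}\{v(x_0)^2\}=2\operatorname{tr}\{(F^TF)^2\}+4\|F^Tf\|^2\le2\theta(2-\theta)=2(1-\eta^4).$$
Hence $\eta\to0$. ∎

**Proof of Proposition 3.1.** Each example can be placed in any higher dimension by adding zero coordinates.

(a) Let $n_1=n_2=n$. Let $\pi_1$ be the point mass at the origin of $\mathbb R^2$, and let $\pi_2$ be the law of $(z,n^{-1/2})$, where $Ez=0$ and $Ez^2=1$. If $\bar z$ and $s^2$ are the sample mean and variance of $z$, then
$$e(1)=P(n\bar z^2\le s^2-1).$$
For Gaussian $z$, the variables $\bar z$ and $s^2$ are independent, and $P(s^2-1\ge n^{-1/2})$ is bounded away from zero. So $e(1)$ is at least a constant times $n^{-1/4}$. For a random sign $z$, we have $s^2=n(1-\bar z^2)/(n-1)$. So $e(1)=P(|n\bar z|\le1)=O(n^{-1/2})$.

(b) Let both classes be the law of a random sign, with $n_1=n_2=n$. Then $v(x_0)$ is constant. The event $\bar x_1=\bar x_2$ has probability $\binom{2n}n4^{-n}\asymp n^{-1/2}$, and $W(x_0)=0$ on it.

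(c) Let both classes be $N(0,1)$, with $n_1=n$ and $n_2=2n$. Then $\theta=\nu^2=3/(2n)$ and $\rho\asymp1/n$. Both approximations to $e(1)$ equal $1/2$. With $u=(2n/3)^{1/2}$, we have $uW(x_0)=XY-B$, where
$$X=x_0-\frac{\bar x_1+\bar x_2}2,\qquad Y=u(\bar x_2-\bar x_1),\qquad B=u\Big(\frac{S_1}{2n}-\frac{S_2}{4n}\Big).$$
Put $r=n^{-1/2}/10$. Since $EB>2r$ and $\operatorname{Var}B=O(n^{-2})$, we have $P(B<r)=O(1/n)$.

The vector $(X,Y)$ is centered Gaussian with covariance matrix $I_2+O(n^{-1/2})$. Hence $P(XY\le0)=1/2+O(n^{-1/2})$, and its density is bounded below on $[0,1]^2$. The part of this square where $xy<r$ has area $r\{1+\log(1/r)\}$. Therefore, for some $c'>0$,
$$1-e(1)\ge P(XY<r)-P(B<r)\ge\tfrac12+c'n^{-1/2}\log n-O(n^{-1/2}).\qquad∎$$
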